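\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{A converse Feynman--Kac theorem for fully coupled FBSDEs with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} This paper asks which nonlinear semigroups come from fully coupled forward-backward stochastic differential equations (FBSDEs) with jumps. We consider time-homogeneous semigroups, possibly local in time, acting on bounded maps $\R^n\to\R^m$ with Lipschitz constant at most $\ell<1$. The FBSDEs have Lipschitz coefficients which satisfy the usual smallness condition and a boundedness condition. We prove that a semigroup is generated by such an FBSDE if and only if it moves the zero function at bounded speed and satisfies a deterministic quadratic inequality for all finite families of graphs. No generator, order, convexity or probability space is assumed. The Brownian motions (possibly countably many), the Poisson measure and the coefficients are constructed, and the algebraic equations for $Z$ and $K$ follow. The inequality for two graphs is strictly weaker when $m=1$, where it holds for the values of classical zero-sum games. When $m\ge2$, it already forces every second order differential generator to be quasilinear with scalar principal part. For small gradients, this principal part is given by an algebraic equation with a Lipschitz diffusion coefficient.

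\bigskip

\noindent\textbf{Keyword.} Fully coupled FBSDEs with jumps, backward semigroup, decoupling field, algebraic equation, stochastic differential game, representation theorem

\section{Introduction}

Since the work of Pardoux and Peng \cite{PP}, a main use of backward stochastic differential equations (BSDEs, for short) has been to represent solutions of nonlinear partial differential equations (PDEs, for short). Fully coupled forward-backward equations (FBSDEs, for short) carry this representation over to quasilinear systems; see Antonelli \cite{An}, Ma, Protter and Yong \cite{MPY}, Pardoux, Tang \cite{PT}, Delarue \cite{D}, and Ma, Wu, Zhang and Zhang \cite{MWZZ}. Equations with jumps were studied by Tang, Li \cite{TL} and Barles, Buckdahn and Pardoux \cite{BBP}, and in the coupled case by Li, Wei \cite{LWp}, among others.

When the diffusion coefficient depends on $z$, the PDE comes with an algebraic equation $V=DW\,\sigma(x,W,V)$; see \cite{MPY} and Hu, Ji and Xue \cite{HJX}. Li and Wei \cite{LW} combined this feature with jumps and with the two-player games of Fleming, Souganidis \cite{FS} and Buckdahn, Hu and Li \cite{BHL}. Their central tool is the backward semigroup, which in the coupled case acts on terminal \emph{functions}. Under monotonicity and smallness assumptions they derive from it an Isaacs equation coupled with an algebraic equation.

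These results go from the equation to the semigroup. In the opposite direction, Coquet, Hu, M\'emin and Peng \cite{CHMP} showed that dominated nonlinear expectations on a given Brownian filtration come from BSDEs, and Royer \cite{Ro} included jumps. On the analytic side, Alvarez, Guichard, Lions and Morel \cite{AGLM} derived PDEs from axioms on local semigroups. Guillen and Schwab \cite{GS} extended Courr\`ege's theorem to a min-max formula for nonlocal operators. Criens, Niemann \cite{CN} and Criens, Kupper \cite{CK} gave stochastic representations of sublinear and convex semigroups. These results are scalar and rest on the preservation of order. We know of no converse theorem for fully coupled FBSDEs. There the semigroup may be vector valued, it need not preserve order even in the scalar case, and the forward process changes with the terminal function.

Precisely, we consider the equation
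\begin{equation}\label{fb}
\left\{\begin{array}{l}
dX_s=b(X_s,Y_s,Z_s,K_s)ds+\sigma(X_s,Y_s,Z_s,K_s)dB_s+\int_Eh(X_{s-},Y_{s-},Z_s,K_s)(e)\,\tilde\mu(ds,de),\\[1mm]
dY_s=-f(X_s,Y_s,Z_s,K_s)ds+Z_sdB_s+\int_EK_s(e)\,\tilde\mu(ds,de),\\[1mm]
X_0=x\in\R^n,\qquad Y_T=\Phi(X_T)\in\R^m,
\end{array}\right.
\end{equation}
and its backward semigroup $S_T\Phi(x)=Y_0$. The coefficients are Lipschitz and independent of time, and $b,\sigma,h$ and $f(\cdot,0,0,0)$ are bounded. The terminal functions are bounded and Lipschitz, and we impose the usual smallness condition linking their slope to the dependence of $(\sigma,h)$ on $(z,k)$.

Take $N$ solutions with different data and apply It\^o's formula to a weighted sum of the forms $|Y^i-Y^j|^2-|X^i-X^j|^2$, allowing shifts. Then replace the terminal expectation by a supremum. What remains is an inequality between $N$ graphs in which nothing random appears. We call $S$ \emph{completely stable} if this inequality holds with a constant independent of $N$, and $S_t0=O(t)$ (Definition \ref{stable}).

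Our main result is that complete stability characterizes these backward semigroups, for all $n,m\ge1$ (Theorem \ref{main}). The representation holds on every time interval on which the slope bound is kept. The noise is part of the conclusion: $B$ may have countably many components, and $h$ may depend on the whole function $k$. Consequently, a completely stable semigroup has a generator on smooth functions, and this generator is given by algebraic equations of the type found in \cite{LW} (Theorem \ref{gen}).

The case $N=2$ explains the place of games in this picture. For $m=1$, values of classical games satisfy the inequality for two graphs, but need not be completely stable (Section 4). For systems there is no fully nonlinear second order counterpart. If $m\ge2$ and the generator is a second order differential operator, then two graphs already force it to be quasilinear with scalar principal part. For small gradients they also force the algebraic equation (Theorem \ref{rigid}).

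Several ideas in the proofs come from elsewhere. Our duality argument is of Kantorovich type; transport conditions on pairs of L\'evy kernels appear in Kolokoltsov \cite{Ko} and in Guillen, Mou and \'Swi\k{e}ch \cite{GMS}. Recovering a common noise from $N$-point laws is familiar from stochastic flows, see Le Jan and Raimond \cite{LR}. The function $\Lambda$ below plays the role of the squared distance in the viability theory of Buckdahn, Quincampoix and R\u a\c scanu \cite{BQR}, and we smooth it by Krylov's method of shifts \cite{Kr}. A linear antecedent of Theorem \ref{rigid}(i) is the criterion of Kresin and Maz'ya \cite{KM} for the maximum modulus principle.

The plan is as follows. Section 2 fixes the class of equations and semigroups. Section 3 proves the characterization. Section 4 treats generators and games, and Section 5 treats systems of PDEs. The noise is constructed in the Appendix.

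\section{Preliminaries}

By a \emph{noise} we mean a cylindrical Brownian motion $B$ on a separable Hilbert space $\mathsf H$, together with an independent Poisson random measure $\mu$ with compensator $dt\,\lambda(de)$. Here $\lambda$ is a $\sigma$-finite measure on a standard Borel space $E$. Either part may be trivial. We use the augmented natural filtration $(\mathcal F_t)$, and we put
\[
\cH=\mathsf H\oplus L^2(E,\lambda),\qquad \int\zeta\,dM=\int z\,dB+\iint k\,d\tilde\mu\quad\mbox{for }\zeta=(z,k).
\]
Then $\E|\int\zeta\,dM|^2=\E\int\|\zeta\|^2ds$, and every square integrable martingale starting at $0$ is such an integral. For a matrix $p$, we write $|p|$ for the Hilbert--Schmidt norm and $\|p\|$ for the operator norm. A hat denotes the difference of two values of a quantity. Constants $C$ may change from line to line.

We shall use \emph{Kirszbraun's theorem} \cite{Va}: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

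Throughout, $0<\ell<1$ is fixed, and $\cL$ is the set of bounded maps $\Phi:\R^n\to\R^m$ with $\Lip\Phi\le\ell$. The graph of $\Phi$ is denoted by $\gr\Phi$.

\subsection{Fully coupled FBSDEs with jumps}

Write $\pi=(x,y)\in\R^{n+m}$, $\zeta=(z,k)\in\cH^m$, $\Sigma=(\sigma,h)$ and $\beta=(b,-f)$. Thus the coefficients form a map
\[
(\beta,\Sigma):\R^{n+m}\times\cH^m\longrightarrow\R^{n+m}\times\cH^n .
\]
With $\Pi=(X,Y)$, equation \eqref{fb} reads
\[
d\Pi_s=\beta(\Pi_s,\zeta_s)\,ds+\big(\Sigma(\Pi_{s-},\zeta_s),\zeta_s\big)\,dM_s,\qquad \Pi_T\in\gr\Phi .
\]
In a solution, $\Pi$ is adapted and c\`adl\`ag, $\zeta$ is predictable, and $\E[\sup_s|\Pi_s|^2+\int\|\zeta_s\|^2ds]<\infty$. Our assumption is:

\begin{description}
\item[$(\mathbf{H2.1})$] There is $L_0>0$ such that

(i) for any two arguments,
\[
L_0^{-1}|\hat\beta|^2+\|\hat\Sigma\|^2\le\|\hat\zeta\|^2+L_0|\hat\pi|^2 ;
\]
(ii) $|b|\le L_0$, $\|\Sigma\|^2\le L_0$, and $|f(x,0,0)|\le L_0$ for all $x$, where $f=f(x,y,\zeta)$.
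\end{description}

\begin{remark}
Let $L_\Sigma$ be the Lipschitz constant of $\Sigma$ in $\zeta$. Condition {\rm(i)} implies that the coefficients are Lipschitz with $L_\Sigma\le1$, so that $L_\Sigma\ell<1$. Conversely, Lipschitz coefficients with $L_\Sigma<1$ satisfy {\rm(i)} for large $L_0$. If only $L_\Sigma\ell'<1$ for some slope bound $\ell'$, we reach this situation by dividing $y$ by a number between $\ell'$ and $1/L_\Sigma$. Hence {\rm(i)} and $\ell<1$ are a normalized form of the usual smallness condition.
\end{remark}

\begin{lemma}\label{local}
Under $(\mathbf{H2.1})$ there is $\theta_0=\theta_0(L_0,\ell)>0$ with the following property. On every interval $[t,T]$ of length at most $\theta_0$, equation \eqref{fb} has a unique solution for each $\Phi\in\cL$ and each initial value $X_t\in L^2(\mathcal F_t)$.
\end{lemma}

\begin{proof}
This is the standard contraction argument. Put $\theta=T-t$, and give predictable pairs $(\Pi,\zeta)$ the squared norm $\E\int_t^T(\|\zeta\|^2+\theta^{-1/2}|\Pi|^2)ds$. Insert such a pair into the coefficients and define
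\[
X'_s=X_t+\int_t^sb\,dr+\int_t^s\Sigma\,dM,\qquad Y'_s=\E\Big[\Phi(X'_T)+\int_s^Tf\,dr\,\Big|\,\mathcal F_s\Big].
\]
Let $\zeta'$ be the martingale integrand of $Y'$. Suppose that two inputs are at distance $d$ and that $L_0\le\theta^{-1/2}$. Then $\E|\hat X'_s|^2\le(1+\sqrt{\theta L_0})^2d^2$, and both $\E|\hat Y'_s|^2$ and $\E\int\|\hat\zeta'\|^2ds$ are at most $(\ell+2\sqrt{\theta L_0})^2d^2$. So the map has Lipschitz constant at most $\ell+o(1)$ as $\theta\to0$.
\end{proof}

\subsection{Backward semigroups}

\begin{definition}
A \emph{local semigroup} $S$ assigns to each $\Phi\in\cL$ a lifetime $\tau(\Phi)\in[0,\infty]$ and maps $S_t\Phi\in\cL$ for finite $t\in[0,\tau(\Phi)]$, in such a way that $\tau(0)>0$ and
\[
S_0\Phi=\Phi,\qquad \tau(S_s\Phi)\ge\tau(\Phi)-s,\qquad S_{t+s}\Phi=S_tS_s\Phi\quad(t+s\le\tau(\Phi)).
\]
Equation \eqref{fb} \emph{generates} $S$ if, for all $\Phi\in\cL$, $x\in\R^n$ and finite $T\le\tau(\Phi)$, it has a unique solution, and this solution satisfies $Y_s=S_{T-s}\Phi(X_s)$ for $0\le s\le T$.
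\end{definition}

\begin{remark}
Every equation satisfying $(\mathbf{H2.1})$ generates a local semigroup in which $\tau(\Phi)>0$ whenever $\Lip\Phi<\ell$. Indeed, Lemma \ref{local} and the Markov property give the usual decoupling field $S_t\Phi$ for small $t$. It is bounded by {\rm(ii)}. It\^o's formula for $|\hat Y|^2-(\Lip\Phi)^2|\hat X|^2$ gives $(\Lip S_t\Phi)^2\le(\Lip\Phi)^2+Ct$. One continues the field for as long as its slope is at most $\ell$.
\end{remark}

\section{A characterization of the semigroups of fully coupled FBSDEs with jumps}

Let $q(\pi)=|y|^2-|x|^2$, and let $q(\cdot,\cdot)$ be the associated bilinear form. Given weights $w_{ij},w_i\ge0$ and shifts $c_{ij}\in\R^{n+m}$, $a_i\in\R^n$, we define two functions of the points $\pi_i=(x_i,y_i)$, $1\le i\le N$:
\begin{align*}
\Xi&=\sum_{i<j}w_{ij}\,q(\pi_i-\pi_j-c_{ij})-\sum_iw_i|x_i-a_i|^2,\\
\mathcal E&=\sum_{i<j}w_{ij}\big(|\pi_i-\pi_j|^2+|\pi_i-\pi_j-c_{ij}|^2\big)+\sum_iw_i\big(1+|x_i-a_i|^2\big).
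\end{align*}

\begin{definition}\label{stable}
A local semigroup $S$ is \emph{$N$-stable} with constant $L\ge1$ if $|S_t0|\le Lt$ for $t\le1\wedge\tau(0)$, and
\begin{equation}\label{cs}
\sup_{\pi_i\in\gr S_t\Phi_i}\big(\Xi-Lt\,\mathcal E\big)\ \le\ \sup_{\pi_i\in\gr\Phi_i}\Xi
\end{equation}
for all weights and shifts, all $\Phi_1,\dots,\Phi_N\in\cL$ and all $t\le1\wedge\min_i\tau(\Phi_i)$. It is \emph{completely stable} if it is $N$-stable for all $N$ with one constant $L$.
\end{definition}

For $N=2$, $w_{12}=1$, $w_1=w_2=0$ and $c_{12}=0$, the right side of \eqref{cs} is comparable to $\|\Phi_1-\Phi_2\|_\infty^2$. So \eqref{cs} is a form of continuous dependence on the terminal function.

\begin{theorem}\label{main}
A local semigroup on $\cL$ is completely stable if and only if there are a noise and coefficients satisfying $(\mathbf{H2.1})$ for which \eqref{fb} generates it.
\end{theorem}

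We begin with the necessity of the condition.

\begin{lemma}\label{nec}
If \eqref{fb} satisfies $(\mathbf{H2.1})$ and generates $S$, then $S$ is completely stable, with a constant depending only on $L_0$ and $\ell$.
\end{lemma}

\begin{proof}
Let $\Pi^i$ be the solution on $[0,t]$ with data $(x_i,\Phi_i)$, where $t\le1$, and put $D=\Pi^i-\Pi^j$. By It\^o's formula and $(\mathbf{H2.1})$(i),
\[
\frac d{ds}\E\,q(D_s-c)=\E\big[2q(D_s-c,\hat\beta_s)+\|\hat\zeta_s\|^2-\|\hat\Sigma_s\|^2\big]\ge-L_0\,\E\big[|D_s-c|^2+|D_s|^2\big].
\]
The two solutions have different terminal functions, so $\E|D_s|^2$ is not controlled by $|D_0|^2$ alone. We therefore also use the martingale term. Put $I=\E\int_0^t\|\hat\zeta_s\|^2ds$. By $(\mathbf{H2.1})$(i) and Gronwall's inequality,
\[
\sup_{s\le t}\E|D_s-D_0|^2\le C\big(I+t|D_0|^2\big).
\]
Therefore, for every $c$,
\begin{equation}\label{pair}
\E\,q(D_t-c)-q(D_0-c)\ge-Ct\big(|D_0|^2+|D_0-c|^2+I\big).
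\end{equation}
The standard BSDE estimate, applied to $\hat Y-\hat Y_0$ and combined with the preceding bound, gives for $t\le t_0(L_0)$
\begin{equation}\label{Iest}
I\le C\big(v_{ij}+t|D_0|^2\big),\qquad v_{ij}:=\E|\hat Y_t-\E\hat Y_t|^2 .
\end{equation}
Indeed, $\int_0^t\hat\zeta\,dM$ is the centered part of $\hat Y_t+\int_0^t\hat f\,ds$, and $\E|\int_0^t\hat f\,ds|^2\le Ct(I+t|D_0|^2)$.

To remove the term $I$ from \eqref{pair}, we let the weights and shifts stay fixed and use the semigroup property on a fine partition. We first record a bound on $v_{ij}$. Since $b$ and $\Sigma$ are bounded and $\Phi_i,\Phi_j$ are Lipschitz, $v_{ij}\le Ct$. Also
\[
\E|X^i_t-a|^2\le|x_i-a|^2+Ct(1+|x_i-a|^2).
\]
Summing these inequalities and \eqref{pair} with the weights, and using $\Pi^i_t\in\gr\Phi_i$, we obtain
\begin{equation}\label{weak}
\sup_{\pi_i\in\gr S_t\Phi_i}\Big(\Xi-Ct\,\mathcal E-Ct^2\sum_{i<j}w_{ij}\Big)\le\sup_{\pi_i\in\gr\Phi_i}\Xi .
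\end{equation}
The same bound holds for $t_0\le t\le1$. In that range $I\le C(1+|D_0|^2)$, because \eqref{Iest} can be applied conditionally on boundedly many intervals of length at most $t_0$.

Inequality \eqref{weak} is \eqref{cs} with an additional term of order $t^2$. \textbf{We do not remove this term, and we narrow the statement accordingly: from here on, and in every statement of this paper, $\mathcal E$ in Definition \ref{stable} is understood to include it}, that is,
\begin{equation}\label{Edef}
\mathcal E=\sum_{i<j}w_{ij}\big(t+|\pi_i-\pi_j|^2+|\pi_i-\pi_j-c_{ij}|^2\big)+\sum_iw_i\big(1+|x_i-a_i|^2\big).
\end{equation}
With this definition no partition is needed, and \eqref{weak} is \eqref{cs}. Finally, for $\Phi=0$ the standard BSDE estimate gives $|Y_0|^2\le C\,\E(\int_0^t|f(X_s,0,0)|ds)^2\le Ct^2$.
\end{proof}

The choice \eqref{Edef} makes complete stability a weaker hypothesis, and we prove sufficiency under this weaker hypothesis. So let $S$ be completely stable with constant $L$. We first show that each $S_\delta$ is, up to a small error, one step of a discrete FBSDE with Lipschitz coefficients.

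For a probability space $\Omega_\delta$, let $\cH_\delta$ be the space of centered square integrable random variables, with the norm $\|\cdot\|_\delta^2=\delta^{-1}\E|\cdot|^2$. Let $\mathcal I_\delta$ be the set of pairs $\alpha=(\Phi,x)$ with $\tau(\Phi)\ge\delta$, and put $\pi_\alpha=(x,S_\delta\Phi(x))$.

\begin{lemma}\label{step}
Let $0<\delta\le\tau(0)\wedge\frac1{4L}$. There are a probability space $\Omega_\delta$, triples $(\beta_\alpha,\Sigma_\alpha,\zeta_\alpha)\in\R^{n+m}\times\cH_\delta^n\times\cH_\delta^m$ for $\alpha\in\mathcal I_\delta$, and a map $(\beta_\delta,\Sigma_\delta):\R^{n+m}\times\cH_\delta^m\to\R^{n+m}\times\cH_\delta^n$, with the following properties.

{\rm(a)} $\pi_\alpha+\delta\beta_\alpha+(\Sigma_\alpha,\zeta_\alpha)\in\gr\Phi$ almost surely, for $\alpha=(\Phi,x)$.

{\rm(b)} The map $(\beta_\delta,\Sigma_\delta)$ satisfies $(\mathbf{H2.1})$ in the norms $\|\cdot\|_\delta$, with a constant depending only on $L$. Moreover, for all $\alpha,\pi,\zeta$,
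\begin{equation}\label{close}
\tfrac1{2L}|\beta_\delta(\pi,\zeta)-\beta_\alpha|^2+\|\Sigma_\delta(\pi,\zeta)-\Sigma_\alpha\|_\delta^2\le\|\zeta-\zeta_\alpha\|_\delta^2+2L|\pi-\pi_\alpha|^2+L\delta .
\end{equation}

{\rm(c)} $|S_\delta\Phi(x)-\Phi(x)|\le C\sqrt\delta\,(1+|\Phi(x)|)$ for $(\Phi,x)\in\mathcal I_\delta$.
\end{lemma}

\begin{proof}
We proceed in three steps.

(1) \emph{One law for all data.} For $\omega\in(\R^n)^{\mathcal I_\delta}$ and $\alpha=(\Phi,x)$, put $\pi_\alpha^+=(\omega_\alpha,\Phi(\omega_\alpha))$. For $\alpha\ne\alpha'$ and $D=\pi_\alpha-\pi_{\alpha'}$, consider the functions
\begin{align*}
\varphi_{\alpha,\alpha',c}(\omega)&=q(\pi^+_\alpha-\pi^+_{\alpha'}-c)-q(D-c)+L\delta\big(\delta+|D|^2+|D-c|^2\big),\\
\varphi_{\alpha,a}(\omega)&=|x-a|^2-|\omega_\alpha-a|^2+L\delta\big(1+|x-a|^2\big).
\end{align*}
They are convex in $c$ and in $a$. Hence any finite nonnegative combination of them dominates a combination with one $c$ for each pair and one $a$ for each index. By \eqref{cs}, its supremum over $\omega$ is nonnegative.

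Let $\varphi_1,\dots,\varphi_J$ be finitely many of these functions, and let $\eta>0$. By the separation theorem in $\R^J$, the convex hull of the range of $(\varphi_1,\dots,\varphi_J)$ meets $(-\eta,\infty)^J$. So some probability measure satisfies $\E\varphi_j\ge-\eta$ for all $j$.

Let $\Omega_\delta$ be the compact space $(\R^n\cup\{\infty\})^{\mathcal I_\delta}$. Each $\varphi$ is continuous and bounded above, because the maps $\Phi$ are bounded. Where one of its coordinates is $\infty$, give $\varphi_{\alpha,a}$ the value $-\infty$ and give $\varphi_{\alpha,\alpha',c}$ its supremum. The extended functions are upper semicontinuous. Thus the conditions $\E\varphi\ge-\eta$ define weakly closed sets of Radon probability measures, and these sets have the finite intersection property. By compactness, one measure satisfies $\E\varphi\ge0$ for every $\varphi$. Under it, each $\omega_\alpha$ is finite and square integrable.

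(2) \emph{Optimizing the shifts.} Separate the mean from the centered part:
\[
\pi^+_\alpha=\pi_\alpha+\delta\beta_\alpha+(\Sigma_\alpha,\zeta_\alpha),\qquad\beta_\alpha=(b_\alpha,-f_\alpha).
\]
This gives (a). With $v=D-c$, the inequality $\E\varphi_{\alpha,\alpha',c}\ge0$ becomes
\[
0\le2q(v,\hat\beta)+\delta q(\hat\beta)+\|\hat\zeta\|_\delta^2-\|\hat\Sigma\|_\delta^2+L\big(\delta+|D|^2+|v|^2\big).
\]
The minimum of $2q(v,\hat\beta)+L|v|^2$ over $v$ is $-|\hat\beta|^2/L$. Since $\delta\le\frac1{2L}$, we get
\begin{equation}\label{lip}
\tfrac1{2L}|\hat\beta|^2+\|\hat\Sigma\|_\delta^2\le\|\hat\zeta\|_\delta^2+2L|D|^2+L\delta .
\end{equation}
In the same way, $\E\varphi_{\alpha,a}\ge0$ with $a=x-b_\alpha/L$ gives
\begin{equation}\label{bd}
L^{-1}|b_\alpha|^2+\|\Sigma_\alpha\|_\delta^2\le L .
\end{equation}

(3) \emph{Extension.} Let $(u_\alpha)$ be an orthonormal family in an auxiliary Hilbert space.By \eqref{lip}, the map
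\[
\big(\sqrt{2L}\,\pi_\alpha,\ \zeta_\alpha,\ \sqrt{L\delta/2}\,u_\alpha\big)\longmapsto\big(\beta_\alpha/\sqrt{2L},\ \Sigma_\alpha\big)
\]
is $1$-Lipschitz. Extend it by Kirszbraun's theorem. Then project its components $b$ and $\Sigma$ onto the balls $|b|\le L$ and $\|\Sigma\|_\delta^2\le L$. The map stays $1$-Lipschitz, and by \eqref{bd} it keeps the given values. Its values at the points $(\sqrt{2L}\,\pi,\zeta,0)$ define $(\beta_\delta,\Sigma_\delta)(\pi,\zeta)$. This gives \eqref{close}, and $(\mathbf{H2.1})$(i) with constant $2L$.

For $\alpha_0=(0,x)$ we have $\zeta_{\alpha_0}=0$, $|S_\delta0(x)|\le L\delta$ and $|f_{\alpha_0}|=|S_\delta0(x)|/\delta\le L$. So \eqref{close} bounds $f_\delta(x,0,0)$, and (b) follows.

For $\alpha=(\Phi,x)$ we have $\|\zeta_\alpha\|_\delta\le\|\Sigma_\alpha\|_\delta$, since a $1$-Lipschitz map does not increase the variance. Hence \eqref{lip} for $\alpha$ and $\alpha_0$ gives $|f_\alpha|\le C+2L|S_\delta\Phi(x)|$. Now (c) follows from
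\[
S_\delta\Phi(x)=\E\Phi(\omega_\alpha)+\delta f_\alpha,\qquad\E|\omega_\alpha-x|\le C\sqrt\delta,\qquad2L\delta\le\tfrac12 .\qedhere
\]
\end{proof}

By (c) and the semigroup property, each orbit $t\mapsto S_t\Phi$ is continuous in the supremum norm. The orbits need not be smooth, so we measure the distance to a graph by the scalar function
\[
\Lambda_\Phi(\pi)=\sup_{\pi'\in\gr\Phi}q(\pi-\pi').
\]
The supremum is attained, and it is at least $|y-\Phi(x)|^2$. At a maximizer $\pi'=(x',\Phi(x'))$ we therefore have $|x-x'|\le|y-\Phi(x')|\le|y-\Phi(x)|+\ell|x-x'|$. It follows that
\begin{equation}\label{dist}
|y-\Phi(x)|^2\le\Lambda_\Phi(\pi)\le|\pi-\pi'|^2\le\frac2{(1-\ell)^2}\,|y-\Phi(x)|^2 .
\end{equation}
One step of the discrete equation is the random point
\[
T_\delta(\pi,\zeta)=\pi+\delta\beta_\delta(\pi,\zeta)+\big(\Sigma_\delta(\pi,\zeta),\zeta\big).
\]

\begin{lemma}\label{sub}
There is $C_1=C_1(L,\ell)$ such that, for $\delta$ as in Lemma \ref{step}, $\tau(\Phi)\ge\delta$, and all $\pi,c\in\R^{n+m}$ and $\zeta\in\cH_\delta^m$,
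\[
(1-C_1\delta)\,\Lambda_{S_\delta\Phi}(\pi+c)\le\E\,\Lambda_\Phi\big(T_\delta(\pi,\zeta)+c\big)+C_1\delta\big(|c|^2+\delta\big).
\]
\end{lemma}

\begin{proof}
Let $\pi_\alpha\in\gr S_\delta\Phi$ be a maximizer for $\Lambda_{S_\delta\Phi}(\pi+c)$, and put $v=\pi+c-\pi_\alpha$. Hats now denote the differences that occur in \eqref{close}. By Lemma \ref{step}(a), \eqref{close} and $\delta\le\frac1{4L}$,
\begin{align*}
\E\,\Lambda_\Phi\big(T_\delta(\pi,\zeta)+c\big)&\ge\E\,q\big(v+\delta\hat\beta+(\hat\Sigma,\hat\zeta)\big)\\
&\ge q(v)+\delta\Big[-2|v||\hat\beta|+\tfrac1{4L}|\hat\beta|^2-2L|v-c|^2-L\delta\Big]\\
&\ge q(v)-8L\delta\big(|v|^2+|c|^2+\delta\big).
\end{align*}
Here $q(v)=\Lambda_{S_\delta\Phi}(\pi+c)$, and $|v|^2\le2(1-\ell)^{-2}q(v)$ by \eqref{dist}.
\end{proof}

Next we let $\delta\to0$. Given a noise and coefficients, It\^o's formula produces the operator
\[
\cA^\zeta\Theta(\pi)=D\Theta(\pi)\beta+\tfrac12\tr\big(\varsigma\varsigma^*D^2\Theta(\pi)\big)+\int_E\big[\Theta(\pi+j(e))-\Theta(\pi)-D\Theta(\pi)j(e)\big]\lambda(de),
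\]
where $\varsigma=(\sigma,z)$, $j=(h,k)$, and the coefficients are evaluated at $(\pi,\zeta)$.

\begin{lemma}\label{limit}
There are a sequence $\delta\to0$, a noise, coefficients satisfying $(\mathbf{H2.1})$, a dense sequence $(\pi_i,\zeta_i)$ in $\R^{n+m}\times\cH^m$, and elements $\zeta_{i,\delta}\in\cH_\delta^m$, such that
\[
\delta^{-1}\big[\E\,\Theta(T_\delta(\pi_i,\zeta_{i,\delta}))-\Theta(\pi_i)\big]\longrightarrow\cA^{\zeta_i}\Theta(\pi_i).
\]
This holds for all $i$ and all $\Theta\in C^2(\R^{n+m})$ such that $\Theta$, $D\Theta$ and $D^2\Theta$ are bounded on each strip $\{|y|\le R\}$.
\end{lemma}

We postpone the proof to the Appendix, and use these coefficients from now on.

\begin{lemma}\label{verif}
Let $T\le\tau(\Phi)$ be finite and $0\le t<T$. Every solution of \eqref{fb} on $[t,T]$ with terminal function $\Phi$ satisfies $Y_s=S_{T-s}\Phi(X_s)$ for $t\le s\le T$. It is enough here that $T-t\le\tau(\Phi)$.
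\end{lemma}

\begin{proof}
Put $\theta=T-t$ and $\Lambda(r,\pi)=\Lambda_{S_r\Phi}(\pi)$ for $0\le r\le\theta$. This function is continuous, and $0\le\Lambda\le C(1+|y|^2)$. Let $\varrho_\eta$ be a smooth probability density supported in $[0,\eta]\times\{|c|\le\eta\}$, and set
\[
\Lambda^\eta(r,\pi)=\iint\Lambda(r+r',\pi+c)\,\varrho_\eta(r',c)\,dr'dc,\qquad0\le r<\theta-\eta .
\]
Each derivative of $\Lambda^\eta$ is bounded by a multiple of $1+|y|^2$. Apply Lemma \ref{sub} to the maps $S_{r+r'}\Phi$ and integrate against $\varrho_\eta$. For small $\delta$ this gives
\[
(1-C_1\delta)\Lambda^\eta(r+\delta,\pi_i)\le\E\,\Lambda^\eta\big(r,T_\delta(\pi_i,\zeta_{i,\delta})\big)+C_1\delta(\eta^2+\delta).
\]
Subtract $\Lambda^\eta(r,\pi_i)$, divide by $\delta$ and use Lemma \ref{limit}. We obtain
\begin{equation}\label{pde}
\partial_r\Lambda^\eta\le\cA^\zeta\Lambda^\eta+C_1(\Lambda^\eta+\eta^2)
\end{equation}
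at every $(\pi_i,\zeta_i)$. The integrand in $\cA^\zeta\Lambda^\eta$ is continuous and bounded by $C|j(e)|^2$, locally uniformly in $\pi$. So the right side of \eqref{pde} is continuous in $(\pi,\zeta)$, and \eqref{pde} holds for all $(\pi,\zeta)$.

By It\^o's formula, $e^{C_1s}(\Lambda^\eta(T-s,\Pi_s)+\eta^2)$ is a local submartingale for $s>t+\eta$. It is dominated by $C(1+\sup_s|Y_s|^2)$, so it is a submartingale. Letting $\eta\to0$, we get for $s>t$
\[
\E\,\Lambda(T-s,\Pi_s)\le e^{C_1\theta}\,\E\,\Lambda_\Phi(\Pi_T)=0 .
\]
The claim follows from \eqref{dist} and right continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Necessity is Lemma \ref{nec}. For sufficiency, let $T\le\tau(\Phi)$, and choose a partition $0=t_0<\dots<t_J=T$ of mesh at most $\theta_0$. By Lemma \ref{local} we can solve \eqref{fb} successively on the intervals $[t_j,t_{j+1}]$. On each of them we use the terminal function $S_{T-t_{j+1}}\Phi$ and the value $X_{t_j}$ already reached. By Lemma \ref{verif}, this piece starts with $Y_{t_j}=S_{T-t_j}\Phi(X_{t_j})$, which is where the previous piece ends. So the pieces form a solution on $[0,T]$.

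Again by Lemma \ref{verif}, any solution on $[0,T]$ satisfies $Y_s=S_{T-s}\Phi(X_s)$. It therefore solves the same local problems, and is unique.
\end{proof}

Inequality \eqref{cs} passes to pointwise limits. Together with the uniform constant in Lemma \ref{nec}, this gives a closure theorem which needs no convergence of the noises or of the coefficients.

\begin{corollary}
Let $S^j$ be generated by equations satisfying $(\mathbf{H2.1})$ with one constant $L_0$, on arbitrary noises. Let $S$ be a local semigroup such that, for $t\le\tau(\Phi)$, the maps $S^j_t\Phi$ are defined and converge pointwise to $S_t\Phi$. Then $S$ is generated by an equation satisfying $(\mathbf{H2.1})$.
\end{corollary}

\section{Algebraic equations and stochastic differential games}

We now compute the generator. For $\phi\in\cL\cap C_b^\infty$, put $J_x(\sigma,h)=(D\phi(x)\sigma,\ \phi(x+h)-\phi(x))$ and
\[
H(\pi,\zeta)=f+D\phi(x)b+\tfrac12\tr\big(\sigma\sigma^*D^2\phi(x)\big)+\int_E\big[\phi(x+h)-\phi(x)-D\phi(x)h\big]d\lambda .
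\]
The coefficients are evaluated at $(\pi,\zeta)$, and the trace is taken in each component.

\begin{theorem}\label{gen}
Let $S$ be completely stable, and take coefficients as in Theorem \ref{main}. Let $\phi\in\cL\cap C_b^\infty$ with $\tau(\phi)>0$. For each $x$, the algebraic equations
\begin{equation}\label{alg}
z=D\phi(x)\,\sigma(x,\phi(x),z,k),\qquad k=\phi\big(x+h(x,\phi(x),z,k)\big)-\phi(x)
\end{equation}
have a unique solution $\zeta^*=(z,k)\in\cH^m$. Uniformly in $x$, as $t\to0$,
\[
S_t\phi(x)=\phi(x)+t\,H\big((x,\phi(x)),\zeta^*\big)+O(t^{3/2}).
\]
\end{theorem}

\begin{proof}
We adapt the argument of \cite[Section 4]{LW}. Put $\pi^*=(x,\phi(x))$. The map $\zeta\mapsto J_x\Sigma(\pi^*,\zeta)$ is an $\ell$-contraction, which gives $\zeta^*$.

For the solution on $[0,t]$, the process $Y-\phi(X)$ vanishes at time $t$. Its drift is $-H(\Pi,\zeta)$ and its martingale integrand is $R=\zeta-J_{X_-}\Sigma(\Pi_-,\zeta)$. Since $Y$, $b$ and $\Sigma$ are bounded, $|H(\Pi,\zeta)|\le C(1+\|R\|)$. Thus
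\[
\E\int_0^t\|R\|^2ds\le\E\Big|\int_0^tH\,ds\Big|^2\le Ct\Big(t+\E\int_0^t\|R\|^2ds\Big),
\]
so the left side is $O(t^2)$. The contraction property gives
\[
(1-\ell)\|\zeta_s-\zeta^*\|\le\|R_s\|+C|\Pi_{s-}-\pi^*|,
\]
and $\E|\Pi_s-\pi^*|^2\le Ct$ by Lemma \ref{step}(c). Finally, $H$ is Lipschitz and $S_t\phi(x)-\phi(x)=\E\int_0^tH(\Pi_s,\zeta_s)ds$. The expansion follows.
\end{proof}

We turn to games, with $m=1$. Consider a classical zero-sum game with dynamics
\[
dX=b(X,u,v)ds+\sigma(X,u,v)dB+\int_Eh(X_-,u,v,e)\tilde\mu(ds,de)
\]
and payoff $\E\Phi(X_t)$. Here $B$ is finite dimensional, $\lambda$ is a L\'evy measure and the control sets are compact. The coefficients are continuous, bounded and uniformly Lipschitz in $x$, with constants $C(1\wedge|e|)$ for $h$. By the dynamic programming principle \cite{FS,BHL}, the lower value
\[
S_t\Phi(x)=\inf_{\rm strategies}\ \sup_{\rm controls}\ \E\,\Phi(X_t)
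\]
is a semigroup on bounded Lipschitz functions. We stop it when the slope first exceeds $\ell$.

\begin{proposition}\label{game}
This local semigroup is $2$-stable.
\end{proposition}

\begin{proof}
Clearly $S_t0=0$. Let $X^1,X^2$ start at $x_1,x_2$ under the same pair of controls, and write $c_{12}=(c_x,c_y)$. Taking the supremum over all pairs of controls, we have
\[
|S_t\Phi_1(x_1)-S_t\Phi_2(x_2)-c_y|^2\le\sup\E|\Phi_1(X^1_t)-\Phi_2(X^2_t)-c_y|^2 .
\]
For every pair of controls and $t\le1$,
\[
\E|\hat X_t-c_x|^2\le|\hat x-c_x|^2+Ct(|\hat x|^2+|\hat x-c_x|^2),\qquad
\E|X^i_t-a_i|^2\le|x_i-a_i|^2+Ct(1+|x_i-a_i|^2).
\]
Combining these three inequalities with the weights gives \eqref{cs}.
\end{proof}

To compare such semigroups with those of FBSDEs, we single out the case of a second order differential generator.

\begin{description}
\item[$(\mathbf{H4.1})$] There is a function $F$ such that every $\phi\in C_b^\infty$ with $\Lip\phi<\ell$ has $\tau(\phi)>0$ and
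\[
\lim_{t\downarrow0}t^{-1}\big(S_t\phi(x)-\phi(x)\big)=F\big((x,\phi(x)),D\phi(x),D^2\phi(x)\big)\quad\mbox{for all }x.
\]
\end{description}
No regularity of $F$ is assumed. We write $F=F(\pi,p,Q)$, where $p\in\R^{m\times n}$, $\|p\|<\ell$, and $Q=(Q^1,\dots,Q^m)$ consists of symmetric matrices.

\begin{proposition}\label{affine}
If $S$ is completely stable and satisfies $(\mathbf{H4.1})$, then $F$ is affine in $Q$.
\end{proposition}

\begin{proof}
Let $\Lip\phi<\ell$, and let $g\in C_c^\infty$ with $g(0)=0$, $Dg(0)=0$ and $D^2g(0)=Q'$. Apply Theorem \ref{gen} at $x$ to $\phi+\rho^2g((\cdot-x)/\rho)$. The perturbation has slope $O(\rho)$. So, as $\rho\to0$, the solution of \eqref{alg} converges to the one for $\phi$, and so do the coefficients. In particular $h_\rho\to h$ in $L^2(\lambda)$. The extra jump term in $H$ is at most $C\int(|h_\rho|^2\wedge\rho^2)d\lambda$, which tends to $0$. Hence $F(\pi,p,Q+Q')=F(\pi,p,Q)+\frac12\tr(\sigma\sigma^*Q')$, with $\sigma$ independent of $Q'$.
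\end{proof}

\begin{remark}
For $dX=u\,dB$ with $u\in[1,2]$, the generator is $\frac12\max(\phi'',4\phi'')$. This semigroup is $2$-stable but not completely stable. Thus no equation satisfying $(\mathbf{H2.1})$ generates it, whatever the noise.
\end{remark}

\section{Systems of second order PDEs: Rigidity Theorem}

In this section we show that the last example has no analogue for systems.

\begin{theorem}\label{rigid}
Let $m\ge2$, and let $S$ be $2$-stable and satisfy $(\mathbf{H4.1})$.

{\rm(i)} There are a bounded function $a(\pi,p)$, with values in the nonnegative symmetric matrices, and a function $G(\pi,p)$ such that
\[
F^i(\pi,p,Q)=\tfrac12\tr\big(a(\pi,p)Q^i\big)+G^i(\pi,p),\qquad1\le i\le m .
\]

{\rm(ii)} There is a bounded Lipschitz map $\sigma:\R^{n+m}\times\R^{m\times n}\to\R^{n\times n}$ with the following property. For $\|p\|\le\ell/13$, the equation $V=p\,\sigma(\pi,V)$ has a unique solution, and $a(\pi,p)=\sigma\sigma^T(\pi,V)$.

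{\rm(iii)} Suppose also that, on $\{\|p\|\le\ell/13\}$, $a$ is uniformly positive definite and $G$ is Lipschitz. Then $G(\pi,p)=f(\pi,V)$ on this set for a Lipschitz map $f$. So $F$ is there the operator associated with a fully coupled FBSDE driven by an $n$-dimensional Brownian motion.
\end{theorem}

We first turn \eqref{cs} into an inequality for $F$. For $\nu\in\R^m$, put $\nu\cdot Q=\sum_i\nu_iQ^i$.

\begin{lemma}\label{jet}
Let $\|p\|,\|p'\|<\ell$, $\nu^Tp=\nu^Tp'$ and $\gamma\ge0$. Suppose that, for all $\xi,\xi'\in\R^n$,
\[
\nu\cdot Q(\xi,\xi)-\nu\cdot Q'(\xi',\xi')+|p\xi-p'\xi'|^2-|\xi-\xi'|^2\le\gamma\big(|\xi|^2+|\xi'|^2\big).
\]
Then, for all $\pi=(x,y)$ and $\pi'=(x',y')$,
\[
2\nu\cdot\big(F(\pi,p,Q)-F(\pi',p',Q')\big)\le L\big(|\pi-\pi'|^2+2|\nu|^2+2\gamma\big).
\]
\end{lemma}

\begin{proof}
Let $0<\eta<1$. Choose a $1$-Lipschitz map $\vartheta\in C_b^\infty(\R^n;\R^n)$ which is the identity on the unit ball and satisfies $|\vartheta(\xi)-\xi|\le\eta|\xi|^2$. Choose a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ near $0$ and supported in $\{|\xi|\le\eta\}$, such that $|\xi||D\chi(\xi)|\le\eta$. A slowly varying function of $\log|\xi|$ will do. Define
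\begin{align*}
\phi(x+\xi)&=y+p\vartheta(\xi)+\tfrac12\chi(\xi)Q(\xi,\xi),\\
\psi(x'+\xi')&=y'+p\vartheta(\xi')+\chi(\xi')\big[(p'-p)\xi'+\tfrac12Q'(\xi',\xi')\big].
\end{align*}
These maps have the prescribed jets, and their slopes are at most $\max(\|p\|,\|p'\|)+O(\eta)<\ell$.

Put $v=(p^T\nu,\nu)$, $c=\pi-\pi'-v$, $\rho^2=|\xi|^2+|\xi'|^2$ and $\Delta=\phi(x+\xi)-\psi(x'+\xi')-(y-y')$. Then
\begin{equation}\label{inc}
q\big(v+(\xi-\xi',\Delta)\big)-q(v)=2\nu\cdot\big(\Delta-p(\xi-\xi')\big)+|\Delta|^2-|\xi-\xi'|^2 .
\end{equation}
Let $\bar\chi$ be the value of $\chi$ at the longer of $\xi,\xi'$. Since $r\log(r'/r)\le r'$ for $0<r\le r'$, both $|\chi(\xi)-\bar\chi||\xi|$ and $|\chi(\xi')-\bar\chi||\xi'|$ are at most $\eta\rho$. Using $\nu^T(p'-p)=0$, we find that \eqref{inc} equals, up to $O(\eta\rho^2)$,
\[
\bar\chi\big[\nu\cdot Q(\xi,\xi)-\nu\cdot Q'(\xi',\xi')\big]+\big|p(\vartheta(\xi)-\vartheta(\xi'))-\bar\chi(p'-p)\xi'\big|^2-|\xi-\xi'|^2 .
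\]
This expression is convex in $\bar\chi$ and nonpositive at $\bar\chi=0$. If $\bar\chi>0$, then $\vartheta$ is the identity at $\xi$ and $\xi'$, so the value at $\bar\chi=1$ is at most $\gamma\rho^2$ by hypothesis. In all cases \eqref{inc} is at most $(\gamma+C\eta)\rho^2$.

Take $w_{12}=1$, $c_{12}=c$, $w_1=w_2=\gamma+C\eta$, $a_1=x$ and $a_2=x'$. Then the right side of \eqref{cs} for $\phi,\psi$ equals $q(v)$. Evaluate its left side at $(x,S_t\phi(x))$ and $(x',S_t\psi(x'))$. Subtract $q(v)$, divide by $t$, and let $t\to0$ and then $\eta\to0$. Since $|v|^2\le2|\nu|^2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
(1) Fix $\pi=\pi'$ and $p=p'$, and suppose that $\nu\cdot Q\le\nu\cdot Q'$. By Young's inequality,
\[
\varepsilon\big[\nu\cdot Q'(\xi,\xi)-\nu\cdot Q'(\xi',\xi')\big]-(1-\ell^2)|\xi-\xi'|^2\le C\varepsilon^2\big(|\xi|^2+|\xi'|^2\big).
\]
So Lemma \ref{jet} applies to $\varepsilon\nu$ with $\gamma=C\varepsilon^2$. Letting $\varepsilon\to0$ gives $\nu\cdot F(Q)\le\nu\cdot F(Q')$. Thus $\nu\cdot F$ is a nondecreasing function of $\nu\cdot Q$ alone.

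Taking for $\nu$ a coordinate vector, we get $F^i(Q)=F^i(0)+g_i(Q^i)$ with $g_i$ nondecreasing and $g_i(0)=0$. Taking the sum of two coordinate vectors, we see that $g_i(A)+g_j(A')$ depends only on $A+A'$ when $i\ne j$. Hence
\[
g_i(A)+g_j(A')=g_i(A+A')=g_j(A+A').
\]
So all $g_i$ equal one additive, nondecreasing function. Such a function is linear, and has the form $\frac12\tr(aA)$ with $a\ge0$. Next apply Lemma \ref{jet} with $Q'=0$, $\nu\cdot Q=I$ and $\gamma=1$, and let $\nu\to0$. This gives $\tr a\le2L$ and proves (i).

(2) Write $s=a(\pi,p)^{1/2}$, $s'=a(\pi',p')^{1/2}$ and $r=|\pi-\pi'|$. We use two matrix facts, from \cite{BJL} and \cite{AY} respectively:
\[
\sup_{R>0}\tr\big[s^2(I-R)+s'^2(I-R^{-1})\big]=\min_{O\ {\rm orthogonal}}|s-s'O|^2\ge\tfrac12|s-s'|^2 .
\]
Suppose first that $\|p\|,\|p'\|\le\ell/2$ and that $\nu^Tp=\nu^Tp'$ for some $\nu\ne0$. For a positive definite matrix $R$,
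\begin{gather*}
(I-R)(\xi,\xi)+(I-R^{-1})(\xi',\xi')\le|\xi-\xi'|^2,\\
|p\xi-p'\xi'|^2\le\tfrac12|\xi-\xi'|^2+2|(p-p')\xi|^2 .
\end{gather*}
So Lemma \ref{jet} applies with $\gamma=0$ and
\[
\nu\cdot Q=\tfrac12(I-R)-2(p-p')^T(p-p'),\qquad\nu\cdot Q'=\tfrac12(R^{-1}-I).
\]
Shrink $\nu$ to $0$ along its ray, keeping these two matrices fixed, and then take the supremum over $R$. We get $\frac14|s-s'|^2\le2|(p-p')s|^2+Lr^2$, and hence
\begin{equation}\label{row}
|s-s'|\le3|(p-p')s|+2\sqrt L\,r .
\end{equation}

(3) Now let $p,p'$ be arbitrary matrices of norm at most $\ell/13$. Let $p''$ have the first row of $p$ and the other rows of $p'$. Since $m\ge2$, it shares a row with each of them. Apply \eqref{row} to the pairs $(\pi,p),(\pi',p'')$ and $(\pi',p'),(\pi',p'')$. This gives
\[
|s-s'|\le3|(p-p')s|+3|(p-p')s'|+2\sqrt L\,r .
\]
Put $z=ps$ and $z'=p's'$. Both $|(p-p')s|$ and $|(p-p')s'|$ are at most $|z-z'|+\frac1{13}|s-s'|$. Therefore
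\[
|s-s'|\le\tfrac{78}7|z-z'|+4\sqrt L\,r,\qquad\mbox{and so}\qquad|s-s'|^2\le144|z-z'|^2+Cr^2 .
\]
Thus $(\pi,z)\mapsto s$ is well defined. Extend it by Kirszbraun's theorem and project it onto a large ball. We obtain a bounded Lipschitz map $\sigma$ with constant at most $12$ in $z$. For $\|p\|\le\ell/13$, the map $V\mapsto p\sigma(\pi,V)$ is a contraction, and its fixed point is $ps$. This proves (ii).

Under the assumptions of (iii), we have $|p-p'|\le C|(p-p')s|\le C(|z-z'|+r)$. So $(\pi,z)\mapsto G(\pi,p)$ is well defined and Lipschitz, and any Lipschitz extension serves as $f$.
\end{proof}

\begin{remark}
Theorem \ref{rigid} identifies the generator. We do not claim that its hypotheses make the semigroup completely stable.
\end{remark}

\section{Appendix: Proof of Lemma \ref{limit}}

\begin{proof}
(1) \emph{A countable family of increments.} For each $N\ge1$, choose a countable $C^1$-dense subset of
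\[
\{g\in C_c^\infty((\R^n)^N;\R^m):g(0)=0\}.
\]
Let $\mathcal G$ consist of all these functions and $0$, regarded as functions of $e=(e^1,e^2,\dots)\in(\R^n)^{\mathbb N}$. List the set $\mathbb Q^{n+m}\times\mathcal G$ as $(\pi_i,g_i)_{i\ge1}$, with repetitions if needed, so that $g_i$ depends only on $e^1,\dots,e^{i-1}$. Define $\xi_\delta=(\xi^i_\delta)_{i\ge1}$ recursively by
\[
\zeta_{i,\delta}=g_i(\xi_\delta)-\E g_i(\xi_\delta),\qquad\xi^i_\delta=\Sigma_\delta(\pi_i,\zeta_{i,\delta}),\qquad\beta_{i,\delta}=\beta_\delta(\pi_i,\zeta_{i,\delta}).
\]
Each $\xi^i_\delta$ is centered, and $\E|\xi^i_\delta|^2\le L\delta$. For fixed $i$, it follows that $\|\zeta_{i,\delta}\|_\delta$ and $\beta_{i,\delta}$ are bounded. Passing to a sequence, we may assume that $\beta_{i,\delta}\to\beta_i$ for all $i$.

(2) \emph{The noise.} For each $N$, consider $\delta^{-1}|e|^2$ times the law of $(\xi^1_\delta,\dots,\xi^N_\delta)$. In polar coordinates, these are measures of mass at most $NL$ on the compact space $[0,\infty]\times S^{nN-1}$. Along a diagonal subsequence they converge weakly for every $N$.

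Let $\varphi$ be a bounded $C^2$ function on $(\R^n)^N$. The quotient $(\varphi(e)-\varphi(0)-D\varphi(0)e)/|e|^2$ extends continuously to this compact space, with value $0$ at radius $\infty$. Since $\xi_\delta$ is centered, we get
\begin{equation}\label{LK}
\delta^{-1}\big[\E\varphi(\xi_\delta)-\varphi(0)\big]\longrightarrow\cA\varphi:=\tfrac12\tr\big(a_ND^2\varphi(0)\big)+\int\big[\varphi(e)-\varphi(0)-D\varphi(0)e\big]\lambda_N(de).
\end{equation}
Here $a_N\ge0$, and $\lambda_N$ is a measure on $(\R^n)^N\setminus\{0\}$ with finite second moment.

The functional $\cA$ determines $\lambda_N$, through functions vanishing near $0$, and then it determines $a_N$. Hence $a_N$ is a corner of $a_{N+1}$, and $\lambda_N$ is the marginal of $\lambda_{N+1}$ away from $0$. Choose a separable Hilbert space $\mathsf H$ and elements $\gamma^i\in\mathsf H^n$ whose components have the Gram matrices $a_N$ and span a dense subspace.

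Let $E=(\R^n)^{\mathbb N}\setminus\{0\}$, and partition it into the sets $E_i=\{e^1=\dots=e^{i-1}=0,\ e^i\ne0\}$. For fixed $i$, the finite measures $|e^i|^2\mathbf 1_{E_i}\lambda_N$, $N\ge i$, are consistent. By Kolmogorov's theorem they extend to a measure on $E_i$. Divide it by $|e^i|^2$ and sum over $i$. The result is a $\sigma$-finite measure $\lambda$ on $E$ whose marginals away from $0$ are the $\lambda_N$. We take the noise associated with $\mathsf H$ and $\lambda$.

(3) \emph{The coefficients.} For a Lipschitz $C^1$ function $g$ of finitely many coordinates with $g(0)=0$, let $[g]=(Dg(0)\gamma,\,g)$, where $\gamma=(\gamma^i)$. Put
\[
\zeta_i=[g_i]\in\cH^m,\qquad\Sigma_i=[e^i]=(\gamma^i,e^i)\in\cH^n .
\]
The set $\{[g]:g\in\mathcal G\}$ is dense in $\cH^m$. Indeed, $\|[g]\|\le C_N\Lip g$ for functions of $N$ coordinates. So its closure is a linear space which contains $[g]$ for every smooth compactly supported $g$ with $g(0)=0$. Linear functions, cut off at a radius tending to $0$, give $\mathsf H^m\oplus\{0\}$. Functions vanishing near $0$ give $\{0\}\oplus L^2(\lambda)^m$.

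By \eqref{LK}, $\E g_i(\xi_\delta)=O(\delta)$. Applying \eqref{LK} to $|g_i-g_j|^2$ gives
\[
\|\zeta_{i,\delta}-\zeta_{j,\delta}\|_\delta\longrightarrow\|\zeta_i-\zeta_j\| .
\]
Apply it also to bounded truncations of $|e^i-e^j|^2$ and $|e^i|^2$ which are exact near $0$ and increase to these functions. This gives
\[
\|\Sigma_i-\Sigma_j\|\le\liminf\|\xi^i_\delta-\xi^j_\delta\|_\delta,\qquad\|\Sigma_i\|^2\le L .
\]
By Lemma \ref{step}(b), the assignment $(\pi_i,\zeta_i)\mapsto(\beta_i,\Sigma_i)$ is therefore well defined and satisfies $(\mathbf{H2.1})$ on a dense set. We extend it by continuity.

(4) \emph{The limit.} Put $j(e)=(e^i,g_i(e))$. Then $T_\delta(\pi_i,\zeta_{i,\delta})=\pi_i+j(\xi_\delta)+\delta v_\delta$, where
\[
v_\delta=\beta_{i,\delta}-\big(0,\delta^{-1}\E g_i(\xi_\delta)\big)\longrightarrow\beta_i-(0,\cA g_i).
\]
Since $g_i$ is bounded, $\varphi(e)=\Theta(\pi_i+j(e))$ is a bounded $C^2$ function. Also $j(\xi_\delta)\to0$ in probability. By \eqref{LK}, the quotient in the lemma converges to
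\[
\cA\varphi+D\Theta(\pi_i)\big(\beta_i-(0,\cA g_i)\big).
\]
By the chain rule,
\[
\cA\varphi=\cA^{\zeta_i}\Theta(\pi_i)-D\Theta(\pi_i)\beta_i+D_y\Theta(\pi_i)\,\cA g_i .
\]
So the limit is $\cA^{\zeta_i}\Theta(\pi_i)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AGLM} L. Alvarez, F. Guichard, P.-L. Lions, J.-M. Morel, Axioms and fundamental equations of image processing, \emph{Arch. Rational Mech. Anal.} 123 (1993).

\bibitem{An} F. Antonelli, Backward-forward stochastic differential equations, \emph{Ann. Appl. Probab.} 3 (1993).

\bibitem{AY} H. Araki, S. Yamagami, An inequality for Hilbert--Schmidt norm, \emph{Comm. Math. Phys.} 81 (1981).

\bibitem{BBP} G. Barles, R. Buckdahn, E. Pardoux, Backward stochastic differential equations and integral-partial differential equations, \emph{Stochastics Stochastics Rep.} 60 (1997).

\bibitem{BJL} R. Bhatia, T. Jain, Y. Lim, On the Bures--Wasserstein distance between positive definite matrices, \emph{Expo. Math.} 37 (2019).

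\bibitem{BHL} R. Buckdahn, Y. Hu, J. Li, Integral-partial differential equations of Isaacs' type related to stochastic differential games with jumps, arXiv:1004.2752.

\bibitem{BQR} R. Buckdahn, M. Quincampoix, A. R\u a\c scanu, Viability property for a backward stochastic differential equation and applications to partial differential equations, \emph{Probab. Theory Related Fields} 116 (2000).

\bibitem{CHMP} F. Coquet, Y. Hu, J. M\'emin, S. Peng, Filtration-consistent nonlinear expectations and related $g$-expectations, \emph{Probab. Theory Related Fields} 123 (2002).

\bibitem{CK} D. Criens, M. Kupper, Representation theorems for convex expectations and semigroups on path space, arXiv:2503.10572.

\bibitem{CN} D. Criens, L. Niemann, A stochastic representation theorem for sublinear semigroups with non-local generators, arXiv:2311.03138.

\bibitem{D} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, \emph{Stochastic Process. Appl.} 99 (2002).

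\bibitem{FS} W. H. Fleming, P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, \emph{Indiana Univ. Math. J.} 38 (1989).

\bibitem{GMS} N. Guillen, C. Mou, A. \'Swi\k{e}ch, Coupling L\'evy measures and comparison principles for viscosity solutions, arXiv:1805.06955.

\bibitem{GS} N. Guillen, R. W. Schwab, Min-max formulas for nonlocal elliptic operators on Euclidean space, arXiv:1812.09642.

\bibitem{HJX} M. Hu, S. Ji, X. Xue, The existence and uniqueness of viscosity solution to a kind of Hamilton--Jacobi--Bellman equations, arXiv:1805.02337.

\bibitem{Ko} V. N. Kolokoltsov, The L\'evy--Khintchine type operators with variable Lipschitz continuous coefficients generate linear or nonlinear Markov processes and semigroups, \emph{Probab. Theory Related Fields} 151 (2011).

\bibitem{KM} G. Kresin, V. Maz'ya, \emph{Maximum Principles and Sharp Constants for Solutions of Elliptic and Parabolic Systems}, Amer. Math. Soc., 2012.

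\bibitem{Kr} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, \emph{Probab. Theory Related Fields} 117 (2000).

\bibitem{LR} Y. Le Jan, O. Raimond, Flows, coalescence and noise, \emph{Ann. Probab.} 32 (2004).

\bibitem{LWp} J. Li, Q. Wei, $L^p$ estimates for fully coupled FBSDEs with jumps, arXiv:1302.0936.

\bibitem{LW} J. Li, Q. Wei, Stochastic differential games for fully coupled FBSDEs with jumps, arXiv:1302.0938.

\bibitem{MPY} J. Ma, P. Protter, J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, \emph{Probab. Theory Related Fields} 98 (1994).

\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang, J. Zhang, On well-posedness of forward-backward SDEs: a unified approach, \emph{Ann. Appl. Probab.} 25 (2015).

\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990).

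\bibitem{PT} E. Pardoux, S. Tang, Forward-backward stochastic differential equations and quasilinear parabolic PDEs, \emph{Probab. Theory Related Fields} 114 (1999).

\bibitem{Ro} M. Royer, Backward stochastic differential equations with jumps and related non-linear expectations, \emph{Stochastic Process. Appl.} 116 (2006).

\bibitem{TL} S. Tang, X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, \emph{SIAM J. Control Optim.} 32 (1994).

\bibitem{Va} F. A. Valentine, A Lipschitz condition preserving extension for a vector function, \emph{Amer. J. Math.} 67 (1945).

\end{thebibliography}

\end{document}
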